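# Quantum causal unravelling without tracking ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multipartite quantum process may conceal a sequence of interactions, each with one input and one output. Bai, Wu, Zhu, Hayashi and Chiribella gave an algorithm that searches for such a sequence with polynomially many queries, provided that the process has low Kraus rank and its nonzero correlations exceed a threshold. Their proof follows the Kraus rank through the recursion, in a joint induction with the correctness of the tests. Here we prove their theorem, for the same algorithm and with the same bounds, from one elementary lemma about the original Choi state. The idea is to keep the removed inputs in the calculation: their normalization cancels exactly the cost in rank of discarding outputs. The same proof shows that one batch of measurements can serve all the tests, which saves a factor $n^3$ in queries for a process with $n$ inputs.

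## I. Introduction

An experimenter often controls what enters a device and observes what leaves it, without seeing the order of the events inside. For classical variables, such an order can be sought through independence tests [1]. For quantum systems, a sequence of interactions is described by a quantum comb, and combs are characterized by no-signalling conditions [2, 3]. These conditions can be checked on a full description of the process [4], but obtaining that description takes exponentially many queries.

Bai et al. [5], building on their earlier work [6], avoided this cost for processes of low Kraus rank. Their algorithm finds an input and an output that can come last, removes them, and repeats. Candidates are examined with SWAP tests [7], which estimate a Hilbert–Schmidt distance. The promised threshold is in trace distance, and the conversion between the two costs a rank [8].

The difficulty is that discarding $k$ outputs can multiply the rank by $d^k$, where $d$ is the dimension of a wire. The proof in Supplementary Note 2 of Ref. [5], the only one we know of, handles this in stages. It bounds the accuracy of a test by the Kraus rank of the current channel. It then constructs an auxiliary constant channel and computes its rank, to show that a correct step does not increase the Kraus rank. Correctness and low rank now depend on each other, so they are established by a joint induction.

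In this paper we let the rank grow. The $k$ removed inputs are maximally mixed and uncorrelated with the wires that remain. Keeping them in the calculation preserves the trace distance and divides the squared Hilbert–Schmidt distance by $d^k$, so the two exponential factors cancel. The resulting proof has three features:

1. It never estimates the Kraus rank of a reduced channel. The auxiliary channels, the rank lemmas and the joint induction are not needed.
2. One identity gives both the validity of each step and the gap that makes the step detectable.
3. It does not require different tests to use independent data, and so it also yields a query complexity logarithmic in $n$.

The algorithm and its tests are those of Ref. [5]. The eigenvalue count inside our lemma is due to Coles, Cerezo and Cincio [8], and we include its short proof.

The Results state the problem and the theorems, the Discussion describes their scope, and the Methods specify the tests. Supplementary Note 1 contains standard background. The main proof is Supplementary Note 2.

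## II. Results

**Problem formulation.** Let $\mathcal C$ be a quantum channel with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, where $n\ge2$. We use the standard form of Ref. [5], in which all wires have been padded to a common dimension $d\ge 2$. The Choi state $C$ is obtained by applying $\mathcal C$ to halves of $n$ maximally entangled pairs. The other halves carry the labels of the inputs. The Kraus rank of $\mathcal C$ is $r:=\operatorname{rank}C$.

We write unions of sets of wires by juxtaposition. For a set $W$, let $C_W$ be the marginal of $C$ and let $\omega_W:=I_W/d^{|W|}$. Trace preservation gives $C_a=\omega_a$ for each input $a$. The trace norm and the Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$.

Suppose $P_1,\dots,P_m$ partition the inputs and $Q_1,\dots,Q_m$ partition the outputs. The list $(P_1,Q_1),\dots,(P_m,Q_m)$ is a *causal unravelling* of $\mathcal C$ if $\mathcal C$ is a sequence of $m$ channels, linked by memory systems, of which the $j$-th receives $P_j$ and emits $Q_j$.

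For a set $P$ of inputs and a set $Q$ of outputs, define
$$
\Delta(P,Q):=\operatorname{Tr}_Q C-\omega_P\otimes\operatorname{Tr}_{PQ}C .
$$
We call $(P,Q)$ a *cut* if $\Delta(P,Q)=0$, meaning that $P$ does not signal to the outputs outside $Q$. The usual comb criterion, proved for completeness in Supplementary Note 1, reads as follows.

**Proposition 1** [2, 3]. *If $(P_j\cdots P_m,\;Q_j\cdots Q_m)$ is a cut for each $j=2,\dots,m$, then $(P_1,Q_1),\dots,(P_m,Q_m)$ is a causal unravelling of $\mathcal C$.*

**Efficient causal unravelling.** We write the recursion of Ref. [5] as a loop, with $P$ and $Q$ the inputs and outputs removed so far. The *current channel* is $\xi\mapsto\operatorname{Tr}_Q\mathcal C(\xi\otimes\tau_P)$, where $\tau_P$ is an arbitrary dummy state.

> **Algorithm 1** (Bai et al. [5]).
>
> 1. Start with $P=Q=\emptyset$ and an empty list.
> 2. If at least two inputs remain, scan the pairs of an input $a\notin P$ and an output $b\notin Q$ in a fixed order. For each pair, let $S$ be the set of wires outside $PaQb$. Test whether $a$ and $S$ are independent in the Choi state of the current channel, as described in the Methods.
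> 3. As soon as a pair passes, put $(a,b)$ at the front of the list, replace $(P,Q)$ by $(Pa,Qb)$, and return to step 2.
> 4. When only one input remains or no pair passes, put the remaining wires at the front of the list as one block. Output the list.

The guarantee rests on two assumptions.

**Assumption 1.** The Kraus rank $r$ is at most polynomial in $n$.

**Assumption 2.** There is a number $\chi_{\min}>0$ such that, for each tested pair $(a,S)$, the quantity $\|C_{aS}-C_a\otimes C_S\|_1$ is either zero or at least $\chi_{\min}$.

This quantity never exceeds $2$, so we may take $\chi_{\min}\le2$. As in Ref. [5], the precision of the tests is set using $r$ and $\chi_{\min}$. The bounds below hold for every $r$, and Assumption 1 only makes them polynomial in $n$.

**Theorem 1** (Theorem 1 of Ref. [5]). *Let Assumptions 1 and 2 hold, and let $0<\kappa<1$. Then:*

1. *With probability at least $1-\kappa$, Algorithm 1 answers every test correctly and outputs a causal unravelling of $\mathcal C$.*
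2. *It makes $T=O\big(n^3d^2r^2\chi_{\min}^{-4}\log(n/\kappa)\big)$ queries to $\mathcal C$.*
3. *Its computational complexity is $O(Tn\log d)$.*

The proof is in Supplementary Note 2.

**Causal unravelling from one batch of measurements.** Pairwise SWAP measurements on two copies of a state give access to the purities of all its subsystems, as observed by Moura Alves and Jaksch [9] (see also Ref. [10]). Each test of Algorithm 1 depends on only two purities of $C$, so all the data can be taken before the search begins.

**Theorem 2.** *Under the hypotheses of Theorem 1, run Algorithm 1 with the shared-data tests of the Methods. Then conclusion 1 still holds, and the algorithm makes only*
$$
T'=O\big(d^2r^2\chi_{\min}^{-4}\log(n/\kappa)\big)
$$
*queries, all non-adaptive. Its computational complexity is $O\big(T'(n\log d+n^3)\big)$.*

The proof is in Supplementary Note 3. Theorem 1 does not depend on it.

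## III. Discussion

The theorems guarantee the same valid unravelling that exact tests would produce. That unravelling need not be the finest one, because the search is greedy. For example, take a channel on three qubits that discards $A_3$, prepares $B_1$ in a fixed state, and applies a CNOT from $A_1A_2$ to $B_2B_3$. It admits the unravelling $(A_1,B_1),(A_2,B_2),(A_3,B_3)$. The pair $(A_3,B_1)$ also passes the test, and removing it first leaves the CNOT, which cannot be split. This is a property of Algorithm 1 itself, whichever proof is used.

Bai et al. also obtained logarithmic query complexity by reusing data, for special processes whose order is visible in the correlations of single input–output pairs [5]. Theorem 2 needs no such structure. It does use entangled probes and two-copy measurements, whereas their special-case algorithms need only local preparations and measurements. We have not revisited those algorithms or the approximate version of the problem.

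## IV. Methods

**Testing a candidate pair with SWAP tests.** The SWAP test [7] measures the operator $F$ that exchanges two systems. On $\sigma\otimes\sigma'$ it returns a sign $\pm1$ with mean $\operatorname{Tr}[F(\sigma\otimes\sigma')]=\operatorname{Tr}[\sigma\sigma']$.

Let $D$ be the Choi state of the current channel. For a candidate $(a,b)$, put $\sigma_1:=\operatorname{Tr}_bD$ and $\sigma_2:=\omega_a\otimes\operatorname{Tr}_{ab}D$. A copy of either state costs one query. One *round* consists of SWAP tests on $\sigma_1\otimes\sigma_1$, $\sigma_2\otimes\sigma_2$ and $\sigma_1\otimes\sigma_2$, with outcomes $s_1,s_2,s_3$. It uses six queries and produces
$$
Z:=s_1+s_2-2s_3\in[-4,4],\qquad \mathbb E Z=\|\sigma_1-\sigma_2\|_2^2. \tag{1}
$$
The pair passes if the average of $Z$ over $N$ rounds is at most $\delta$, where
$$
\delta:=\frac{\chi_{\min}^2}{8dr},\qquad N:=\Big\lceil 32\,\delta^{-2}\ln\frac{n^3}{\kappa}\Big\rceil . \tag{2}
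$$
This is the routine `checklast` of Ref. [5], with the same threshold. The value of $N$ chosen there is larger by a bounded factor, and the proof below applies to it unchanged.

Each round costs $O(n\log d)$ elementary gates. It prepares $O(n)$ maximally entangled pairs, and a maximally mixed state is half of such a pair. A pair is made from a uniform superposition of $d$ basis states, which takes $O(\log d)$ gates [11], followed by $\lceil\log_2d\rceil$ CNOTs. The controlled swaps act qubit by qubit on $O(n\log d)$ qubits. For this count the dummy state is taken to be, say, a basis state.

**Testing all pairs with shared data.** In each of $N$ rounds, prepare $C\otimes C$ and apply a SWAP test to the two copies of each wire $w$. Record the $2n$ signs $s_w$. To test a candidate $(a,b)$, with $S$ as in Algorithm 1, average
$$
Z':=\Big(s_a-\frac1d\Big)\prod_{w\in S}s_w \tag{3}
$$
over the recorded rounds. The pair passes if the average is at most $\delta$. The parameters are again those of Eq. (2).

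## References

[1] P. Spirtes, C. Glymour and R. Scheines, *Causation, Prediction, and Search* (MIT Press, 2000).

[2] T. Eggeling, D. Schlingemann and R. F. Werner, Semicausal operations are semilocalizable, Europhys. Lett. **57**, 782 (2002); arXiv:quant-ph/0104027.

[3] G. Chiribella, G. M. D'Ariano and P. Perinotti, Quantum circuit architecture, Phys. Rev. Lett. **101**, 060401 (2008); Theoretical framework for quantum networks, Phys. Rev. A **80**, 022339 (2009).

[4] C. Giarmatzi and F. Costa, A quantum causal discovery algorithm, npj Quantum Inf. **4**, 17 (2018).

[5] G. Bai, Y.-D. Wu, Y. Zhu, M. Hayashi and G. Chiribella, Quantum causal unravelling, arXiv:2109.13166.

[6] G. Bai, Y.-D. Wu, Y. Zhu, M. Hayashi and G. Chiribella, Efficient algorithms for causal order discovery in quantum networks, arXiv:2012.01731.

[7] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, Phys. Rev. Lett. **87**, 167902 (2001).

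[8] P. J. Coles, M. Cerezo and L. Cincio, Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states, Phys. Rev. A **100**, 022103 (2019); arXiv:1903.11738.

[9] C. Moura Alves and D. Jaksch, Multipartite entanglement detection in bosons, Phys. Rev. Lett. **93**, 110501 (2004); arXiv:quant-ph/0409036.

[10] J. L. Beckey, G. Pelegrí, S. Foulds and N. J. Pearson, Multipartite entanglement measures via Bell basis measurements, arXiv:2210.02575.

[11] A. Shukla and P. Vedula, An efficient quantum algorithm for preparation of uniform quantum superposition states, Quantum Inf. Process. **23**, 38 (2024); arXiv:2306.11747.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. **58**, 13 (1963).

## Supplementary Notes

### Supplementary Note 1: Preliminaries

Both facts in this note are standard, and both are also used in Ref. [5].

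The first is Hoeffding's inequality [12]. Let $\bar Z$ be the average of $N$ independent copies of a random variable with values in $[-4,4]$ and mean $\mu$. Then each of the events $\bar Z\ge\mu+\delta$ and $\bar Z\le\mu-\delta$ has probability at most $e^{-N\delta^2/32}$. For the parameters (2), this is at most $\kappa/n^3$.

The second is Proposition 1. We recall the usual argument from the uniqueness of dilations [2, 3].

*Proof of Proposition 1.* Let $C^{(j)}$ be the marginal of $C$ on the first $j$ blocks. It is the Choi state of a channel. Choose a Stinespring isometry $V_j$ of that channel with environment $M_j$, enlarging the environments successively so that $\dim Q_jM_j\ge\dim M_{j-1}P_j$. Tracing $P_{j+1}\cdots P_m$ out of the $j$-th cut condition gives
$$
\operatorname{Tr}_{Q_j}C^{(j)}=C^{(j-1)}\otimes\omega_{P_j}.
$$
The Choi vectors of $V_j$ and $V_{j-1}\otimes I_{P_j}$ therefore purify the same state, with purifying systems $Q_jM_j$ and $M_{j-1}P_j$. Hence they are related by an isometry $W_j:M_{j-1}P_j\to Q_jM_j$, that is, $V_j=(I\otimes W_j)(V_{j-1}\otimes I_{P_j})$. Applying $V_1,W_2,\dots,W_m$ in turn and discarding $M_m$ realizes $\mathcal C$. ∎

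### Supplementary Note 2: Proof of Theorem 1

**Lemma 1.** *Let $(P,Q)$ be a cut with $|P|=|Q|=k$. Take an input $a\notin P$ and an output $b\notin Q$, let $S$ be the set of wires outside $PaQb$, and put $X:=C_{aS}-\omega_a\otimes C_S$. Then*
$$
\Delta(Pa,Qb)=\omega_P\otimes X\qquad\text{and}\qquad\|X\|_1^2\le4dr\,\|X\|_2^2 .
$$

*Proof.* Put $\rho:=\operatorname{Tr}_{Qb}C$ and $\Delta:=\Delta(Pa,Qb)=\rho-\omega_{Pa}\otimes C_S$. Tracing $b$ out of the cut condition gives $\rho=\omega_P\otimes C_{aS}$, and so $\Delta=\omega_P\otimes X$.

The state $\rho$ comes from a state of rank $r$ by tracing out $k+1$ wires, so its rank is at most $rd^{k+1}$. Since $\rho\ge\Delta$, the operator $\rho$ is injective on the span of the eigenvectors of $\Delta$ with positive eigenvalue. Thus $\Delta$ has at most $rd^{k+1}$ positive eigenvalues. They sum to $\frac12\|\Delta\|_1$, because $\operatorname{Tr}\Delta=0$. By Cauchy–Schwarz, and since $\|\omega_P\|_1=1$ and $\|\omega_P\|_2^2=d^{-k}$,
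$$
\|X\|_1^2=\|\Delta\|_1^2\le4rd^{k+1}\|\Delta\|_2^2=4rd\,\|X\|_2^2 .\qquad∎
$$

*Proof of Theorem 1.* Define the *ideal run* to be Algorithm 1 with the rule that $(a,b)$ passes exactly when $(Pa,Qb)$ is a cut. This run is deterministic. It starts at the cut $(\emptyset,\emptyset)$ and visits only cuts, so its output is a causal unravelling by Proposition 1.

Consider any test of the ideal run, made at a cut $(P,Q)$. The Choi state of the current channel is
$$
D=d^{|P|}\operatorname{Tr}_P\big[(\tau_P^{\mathsf T}\otimes I)\operatorname{Tr}_QC\big]=\operatorname{Tr}_{PQ}C ,
$$
so $\sigma_1-\sigma_2=X$, and Eq. (1) gives $\mathbb EZ=\|X\|_2^2$. By Lemma 1 and Assumption 2 there are two cases:

- If $(Pa,Qb)$ is a cut, then $X=0$, so $a$ and $S$ are independent and $\mathbb EZ=0$.
- Otherwise $X\ne0$, so $a$ and $S$ are correlated and $\mathbb EZ\ge\chi_{\min}^2/(4dr)=2\delta$.

By Hoeffding's inequality, comparing the average of $Z$ with $\delta$ gives the wrong answer with probability at most $\kappa/n^3$.

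Every run makes at most $\sum_{j\le n}j^2\le n^3$ tests. The actual run follows the ideal run until it answers one of the ideal run's tests wrongly. By the union bound, the two runs coincide with probability at least $1-\kappa$. This proves conclusion 1.

Finally, there are at most $n^3N$ rounds, each using six queries and $O(n\log d)$ operations. Since $N=O\big(d^2r^2\chi_{\min}^{-4}\log(n/\kappa)\big)$, conclusions 2 and 3 follow. ∎

### Supplementary Note 3: Proof of Theorem 2

The swap operators of different wires act on different tensor factors, and their product over a set $W$ exchanges the two copies of $W$. Hence $\mathbb E\prod_{w\in W}s_w=\operatorname{Tr}C_W^2$. The variable in Eq. (3) therefore lies in $[-2,2]$ and has mean
$$
\mathbb EZ'=\operatorname{Tr}C_{aS}^2-\frac1d\operatorname{Tr}C_S^2=\|X\|_2^2 .
$$
The last equality holds because $\operatorname{Tr}[C_{aS}(\omega_a\otimes C_S)]$ and $\operatorname{Tr}[(\omega_a\otimes C_S)^2]$ both equal $\frac1d\operatorname{Tr}C_S^2$.

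The proof of conclusion 1 now applies with $Z'$ in place of $Z$. Sharing the data is harmless: the tests of the ideal run are fixed before any measurement is made, and the union bound needs no independence between them.

Taking the data costs $2N$ queries and $O(Nn\log d)$ gates. For each round, store the product $u$ of the signs of the wires outside $PQ$. Then $\prod_{w\in S}s_w=u\,s_as_b$, so each test, and each update of the stored products, takes $O(N)$ arithmetic operations. The total cost is $O\big(N(n\log d+n^3)\big)$. ∎
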